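# What Is the Bias of MARINA Worth? Tight Rates for Non-Convex Distributed Learning with Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

With $n$ workers and compression variance $\omega$, MARINA (Gorbunov et al., 2021) finds an $\varepsilon$-stationary point in $O((1+\omega/\sqrt n)/\varepsilon^2)$ rounds. This beats the best known bound for the unbiased method DIANA by a factor of up to $\sqrt\omega$, and the gain has been attributed to the bias of MARINA's gradient estimator. We ask how much of it is really due to bias. First, we prove that DIANA needs only $O((1+\omega/n^{1/3})/\varepsilon^2)$ rounds. Second, we prove that no unbiased method that estimates coordinates independently does better, whatever its memory, sampling design or preset schedule of stepsizes up to $2/L$. In this class, bias is therefore worth a factor $\Theta(n^{1/6})$ under strong compression. More generally, we determine the optimal complexity as a function of the rate at which the bias decays. We also improve the known bounds for unbiased methods with local variance reduction and with partial participation.

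## 1. Introduction

Large non-convex models are usually trained by many workers connected to a server. The task is
$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big\},\tag{1}$$
where only worker $i$ has access to $f_i$. Sending a gradient often costs more than computing it, so the workers compress their messages.

Two methods shaped the theory of unbiased compression. DIANA (Mishchenko et al., 2019) compresses the difference between a gradient and a learned shift, and its gradient estimator is unbiased. MARINA (Gorbunov et al., 2021) compresses differences of consecutive gradients, and its estimator is biased. The bound for MARINA is better by up to $\sqrt\omega$, which can be as large as $\sqrt d$. Its authors identify the bias as the reason.

That explanation rests on a comparison of two upper bounds. It leaves open whether an unbiased estimator could do equally well and, if not, how much bias is needed. We study both questions.

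**Table 1.** Rounds needed to find an $\varepsilon$-stationary point, in units of $L\Delta_0/\varepsilon^2$, for $\omega\ge1$ and up to absolute constants. Here $m$ is the size of a local dataset and $r$ is the (expected) number of participating clients.

| Setup | Method | Citation | Complexity |
|---|---|---|---|
| Biased | MARINA | Gorbunov et al. (2021) | $1+\omega/\sqrt n$ |
| Unbiased | DIANA | Li & Richtárik (2020) | $1+\omega^{3/2}/\sqrt n$ |
| | DIANA | Cor. 2.1 (new) | $1+\omega/n^{1/3}$ |
| | any coordinatewise method | Thm. 3.1 (new) | $\Omega(1+\omega/n^{1/3})$ |
| Forgetting rate $p$ | best coordinatewise method | Thms. 2.1, 3.1 (new) | $\Theta(R_p)$, see (2) |
| Unbiased, finite sums | VR-DIANA | Horváth et al. (2019) | $(m^{2/3}+\omega)\sqrt{1+\omega/n}$ |
| | VR-DIANA | Thm. 4.1 (new) | $1+(\omega(m+\omega)^2/n)^{1/3}$ |
| Unbiased, partial participation | COFIG | Zhao et al. (2021) | $1+(\omega n^{2/3}+\omega^{3/2}\sqrt n)/r$ |
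| | DIANA | Cor. 5.1 (new) | $1+\omega n^{2/3}/r$ |

### 1.1 Contributions

We measure bias by the *forgetting rate* $p$: the fraction of its current error that an estimator loses per round in conditional expectation. Unbiased estimators have $p=1$. For MARINA, $p$ is the probability of an uncompressed round. Our results are expressed through
$$R_p=1+\sqrt{\frac{\omega}{np}}+\min\Big\{\frac{\omega}{n^{1/3}},\ \sqrt{\frac{p\,\omega^3}{n}}\Big\}.\tag{2}$$

- **A Faster Rate for DIANA.** With a larger stepsize and any unbiased compressor, DIANA has complexity $1+\omega/n^{1/3}$. The gap to MARINA is thus at most $n^{1/6}$, however large $\omega$ and $d$ are.
- **Necessity of Bias.** The remaining gap is real. We prove a matching lower bound for all unbiased coordinatewise methods, including nonlinear ones with unlimited memory. It holds for the best iterate, with high probability.
- **The Whole Trade-Off.** For every $p\in(0,1]$, the optimal complexity of coordinatewise methods with forgetting rate $p$ is $\Theta(R_p)$. In particular, a bias that is forgotten within $\omega/n^{1/3}$ rounds gives no gain.
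- **Extensions.** The upper bound carries over to finite sums and to partial participation.

### 1.2 Related Work

**Unbiased Estimators.** Non-convex bounds for DIANA and its variants were given by Horváth et al. (2019) and Li & Richtárik (2020). The closest work to our upper bound is Zhao et al. (2021). Their bound for COFIG with full participation is $1+\omega/n^{1/3}+\omega^{3/2}/\sqrt n$. Its last term dominates whenever $\omega\ge n^{1/3}$, and we remove that term. We use their idea of comparing the shifts with gradients at an auxiliary point, which for us is a moving average of the iterates. The cube root has the same origin as the exponent $2/3$ in the upper bounds for SVRG (Reddi et al., 2016; Allen-Zhu & Hazan, 2016).

**Biased Estimators.** MARINA builds on PAGE (Li et al., 2021). FRECON (Zhao et al., 2021) and DASHA (Tyurin & Richtárik, 2022) match its rate without periodic uncompressed rounds. Driggs et al. (2019) compare biased and unbiased finite-sum estimators through upper bounds.

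**Lower Bounds.** The lower bounds for compressed optimization of Huang et al. (2022) and He et al. (2023), and the finite-sum bound of Peng et al. (2026), apply to biased and unbiased methods alike. They therefore do not separate the two. Like Drori & Shamir (2020), we tailor a hard function to a stepsize schedule and use smooth interpolation. Lemma C.2 is a sequential version of the variance bound of Godambe & Joshi (1965) from survey sampling.

### 1.3 Preliminaries

**Assumption 1.1.** The gap $\Delta_0=f(x^0)-\inf f$ is finite.

**Assumption 1.2.** Each $f_i$ is $L_i$-smooth, that is, $\nabla f_i$ is $L_i$-Lipschitz. We set $L^2=\frac1n\sum_iL_i^2$, so $f$ is $L$-smooth.

**Definition 1.1 (Quantization).** A random map $\mathcal Q$ on $\mathbb R^d$ is a quantization with parameter $\omega$ if $\mathbf E\mathcal Q(x)=x$ and $\mathbf E\|\mathcal Q(x)-x\|^2\le\omega\|x\|^2$ for all $x$.

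All calls to $\mathcal Q$ are independent. We take $\omega\ge1$ and write $\tau=1+\omega$. One example is the *independent sparsifier*, which keeps each coordinate independently with probability $1/\tau$ and multiplies it by $\tau$.

We study iterations $x^{k+1}=x^k-\gamma_kg^k$ that start, as MARINA does, with one uncompressed round giving $g^0=\nabla f(x^0)$. Let $e^k=g^k-\nabla f(x^k)$, and let $\mathbf E_k$ denote expectation conditional on all rounds before round $k$.

**Definition 1.2 (Forgetting rate).** The estimator has forgetting rate $p\in(0,1]$ if $\mathbf E_ke^k=(1-p)e^{k-1}$ for all $k\ge1$. It is *unbiased* if $p=1$.

We write $\beta=1-p$ and $\xi^k=e^k-\beta e^{k-1}$, with $e^{-1}=0$ and the convention $0^0=1$. The $\xi^k$ are martingale differences.

## 2. From DIANA to MARINA's Rate

The following method realizes any forgetting rate with one compressed vector per worker and round.

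> **Algorithm 1.** Input: $x^0$, stepsize $\gamma$, rate $p\in(0,1]$, number of rounds $K$.
>
> Set $x^{-1}=x^0$, $g^{-1}=\nabla f(x^0)$ and $h_i^0=\nabla f_i(x^0)$. For $k=0,\dots,K-1$:
>
> 1. Worker $i$ forms $u_i^k=\frac1p\big(\nabla f_i(x^k)-\beta\nabla f_i(x^{k-1})\big)$.
> 2. It sends $q_i^k=\mathcal Q(u_i^k-h_i^k)$ and sets $h_i^{k+1}=h_i^k+q_i^k/\tau$.
> 3. The server sets $g^k=\beta g^{k-1}+\frac pn\sum_i(h_i^k+q_i^k)$ and $x^{k+1}=x^k-\gamma g^k$.
>
> Return $\hat x^K$, drawn uniformly from $x^0,\dots,x^{K-1}$.

For $p=1$ this is DIANA. For $p=1/\tau$ and homogeneous $\mathcal Q$ it is DASHA with momentum $1/\tau$. In general, it is the FRECON estimator with its two messages merged into one. Our contribution is the analysis.

### 2.1 Convergence Results for Generally Non-Convex Problems

**Theorem 2.1.** Let Assumptions 1.1 and 1.2 hold and let $\gamma\le1/(40LR_p)$. Then Algorithm 1 has forgetting rate $p$, and
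$$\mathbf E\|\nabla f(\hat x^K)\|^2\le\frac{4\Delta_0}{\gamma K}.$$
With the largest allowed stepsize, $K=\lceil160R_pL\Delta_0/\varepsilon^2\rceil$ rounds give $\mathbf E\|\nabla f(\hat x^K)\|^2\le\varepsilon^2$.

The proof is in Appendix B. Since $R_1\le1+2\omega/n^{1/3}$, we obtain the following.

**Corollary 2.1.** DIANA finds an $\varepsilon$-stationary point in expectation after
$$O\Big(\frac{L\Delta_0}{\varepsilon^2}\Big(1+\frac{\omega}{n^{1/3}}\Big)\Big)$$
rounds.

For $\omega\ge n^{1/3}$, this improves the previous bound by the factor $\sqrt\omega/n^{1/6}$. Informally, the shifts lag about $\omega$ rounds behind the gradients, so the variance depends on how far the iterate moves in $\omega$ rounds. Noise contributes to this distance only as a random walk does, because it is unbiased. The moving average in our proof captures this cancellation for every quantization.

## 3. Lower Bounds

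We first describe the class of methods. It allows any use of the data that sparse communication can reveal about one coordinate.

**Definition 3.1 (Coordinatewise method).** In a *scalar rule*, worker $i$ receives a number $a_i^k$ in round $k$, and the server estimates $\bar a^k=\frac1n\sum_ia_i^k$. In round $0$ the server reads all inputs and outputs $g^0=\bar a^0$. In round $k\ge1$ it

1. draws a fresh random seed with finitely many values;
2. chooses $S_k\subseteq\{1,\dots,n\}$ and reads the whole history $a_i^0,\dots,a_i^k$ of each $i\in S_k$;
3. outputs $g^k$.

Both $S_k$ and $g^k$ are arbitrary functions of the seeds and data available when they are chosen. The rule has parameters $(\omega,p)$ if, for all inputs and all earlier seeds,
$$\mathbf E_k|S_k|\le n/\tau,\qquad \mathbf E_k[g^k-\bar a^k]=\beta\,(g^{k-1}-\bar a^{k-1}).\tag{3}$$
The associated *coordinatewise method* runs one copy of the rule for each coordinate $j$, with independent seeds and inputs $a_i^k=\partial_jf_i(x^k)$.

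Algorithm 1 with the independent sparsifier is such a method. The definition also permits adaptive sampling, correlation between workers and nonlinear prediction of gradients.

**Theorem 3.1.** There is an absolute constant $c>0$ with the following property. Fix $n\ge1$, $\omega\ge1$, $p\in(0,1]$, $L>0$, $\eta>0$ and an integer $K\ge\max\{\omega,1/p\}$. Fix any scalar rule with parameters $(\omega,p)$ and any stepsizes $\gamma_0,\dots,\gamma_{K-1}\in(0,2/L]$. Then there are a dimension $d$ and $L$-smooth functions $f_1,\dots,f_n$ with $0<\Delta_0<\infty$ on which the coordinatewise method, started at $x^0=0$, satisfies
$$\min_{0\le k\le K}\|\nabla f(x^k)\|^2\ge c\,R_p\,\frac{L\Delta_0}{K}$$
with probability at least $1-\eta$.

The proof is in Appendix C. Together with Theorem 2.1, it gives three regimes.

| Forgetting rate | Optimal complexity |
|---|---|
| $p\ge n^{1/3}/\omega$ | $1+\omega/n^{1/3}$ |
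| $1/\omega\le p\le n^{1/3}/\omega$ | $1+\sqrt{p\omega^3/n}$ |
| $p\le1/\omega$ | $1+\sqrt{\omega/(np)}$ |

The minimum, $1+\omega/\sqrt n$, is reached at $p=1/\omega$. Gorbunov et al. (2021) chose $p$ of this order to balance the cost of compressed and uncompressed rounds. The table shows that it is the right amount of bias even when there are no uncompressed rounds to pay for. For $\omega\ge\sqrt n$, insisting on $p=1$ costs a factor $\Theta(n^{1/6})$.

**Remark 3.1 (Some restriction on the methods is necessary).** Let $\hat g^k$ be MARINA's estimator, and let $c_k\sim\mathrm{Be}(\pi)$ be one coin shared by all coordinates. Then
$$g^k=\hat g^k+\frac{c_k}{\pi}\Big(\frac1n\sum_i\mathcal Q(\nabla f_i(x^k))-\hat g^k\Big)$$
is unbiased, yet it reproduces MARINA's trajectory with probability at least $1-K\pi$. So Theorem 3.1 cannot hold for all unbiased estimators. Independence across coordinates prevents a method from hiding its bias in one rare event.

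The theorem does not cover data-dependent stepsizes or compressors that couple coordinates, and the dimension it requires is very large.

## 4. Variance Reduction

Suppose that $f_i=\frac1m\sum_{j=1}^mf_{ij}$. The L-SVRG version of VR-DIANA (Horváth et al., 2019) is Algorithm 1 with $p=1$ and
$$u_i^k=\nabla f_{ij}(x^k)-\nabla f_{ij}(w^k)+\nabla f_i(w^k).$$
Each worker draws its index $j$ uniformly and independently. The reference point starts at $w^0=x^0$. An independent coin sets $w^{k+1}=x^k$ with probability $1/m$, and $w^{k+1}=w^k$ otherwise.

**Theorem 4.1.** Let Assumption 1.1 hold and let every $f_{ij}$ be $L$-smooth. Put $R=1+(\tau(m+\tau)^2/n)^{1/3}$. If $\gamma\le1/(40LR)$, then VR-DIANA satisfies $\mathbf E\|\nabla f(\hat x^K)\|^2\le4\Delta_0/(\gamma K)$.

The proof is in Appendix D. Up to constants, this bound is never worse than the earlier one in Table 1. Unlike that bound, it keeps improving with $n$ after $n$ exceeds $\omega$.

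## 5. Partial Participation

Let each client take part independently with probability $r/n$ and multiply its message by $n/r$. The resulting operator is a quantization with $1+\omega'=(1+\omega)n/r$, and absent clients do nothing. Corollary 2.1 applied to this operator gives the following.

**Corollary 5.1.** With $r$ clients per round on average, DIANA finds an $\varepsilon$-stationary point in expectation after
$$O\Big(\frac{L\Delta_0}{\varepsilon^2}\Big(1+\frac{(1+\omega)n^{2/3}}r\Big)\Big)$$
rounds.

This is within a factor $n^{1/6}$ of the bound for PP-MARINA. All clients are needed only at initialization.

# Appendix

## A. Basic Facts and Auxiliary Results

For a random sequence $b=(b^k)$ and $a\in(0,1]$, define
$$\|b\|_K^2=\sum_{k=0}^{K-1}\mathbf E\|b^k\|^2,\qquad (T_ab)^k=\sum_{j=0}^k(1-a)^{k-j}b^j.$$
The operators $T_a$ are convolutions, so they commute. The triangle inequality and orthogonality give, respectively,
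$$\|T_ab\|_K\le\frac{\|b\|_K}a\ \text{ for every }b,\qquad \|T_ab\|_K\le\frac{\|b\|_K}{\sqrt a}\ \text{ for martingale differences.}\tag{4}$$

**Lemma A.1** (from Li et al., 2021, Lemma 2). If $f$ is $L$-smooth and $\gamma\le1/L$, then
$$f(x-\gamma g)\le f(x)-\tfrac\gamma2\|\nabla f(x)\|^2+\tfrac\gamma2\|g-\nabla f(x)\|^2.$$

**Lemma A.2** (Taylor et al., 2017; Drori & Shamir, 2020, Theorem 7; stated together in Abbaszadehpeivasti et al., 2021, Theorem 1). Let finitely many triples $(z^k,P^k,F^k)$ satisfy, for all $j,k$,
$$\frac{\|P^k-P^j\|^2}{4M}+\frac{\langle P^k-P^j,z^k-z^j\rangle}2-\frac M4\|z^k-z^j\|^2\le F^k-F^j-\langle P^j,z^k-z^j\rangle.$$
Then there is an $M$-smooth function $F$ with $F(z^k)=F^k$, $\nabla F(z^k)=P^k$ and $\min F=\min_k\{F^k-\|P^k\|^2/(2M)\}$.

## B. Missing Proofs for Algorithm 1

Let $G=\|\nabla f(x)\|_K$ and $X=\|\xi\|_K$. Both are finite, by induction on the rounds. Since $e=T_p\xi$, (4) gives $\|e\|_K\le X/\sqrt p$.

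**Lemma B.1.** If the estimator has forgetting rate $p$ and $\gamma L\le1$, then
$$G^2\le\frac{2\Delta_0}\gamma+\min\Big\{1,\frac{2\gamma L}p\Big\}\frac{X^2}p.$$

*Proof.* Summing Lemma A.1 gives $G^2\le2\Delta_0/\gamma+X^2/p$. It remains to treat the case $2\gamma L\le p$.

We use virtual iterates, as in the analysis of error feedback (Stich & Karimireddy, 2020). Let $\tilde x^k=x^k-\gamma\beta e^{k-1}/p$ and $v=\nabla f(x^k)$. Then $\tilde x^0=x^0$ and $\tilde x^{k+1}=\tilde x^k-\gamma v-\gamma\xi^k/p$. By smoothness,
$$\mathbf E_kf(\tilde x^{k+1})\le f(\tilde x^k)-\gamma\langle\nabla f(\tilde x^k),v\rangle+\frac{L\gamma^2}2\|v\|^2+\frac{L\gamma^2}{2p^2}\mathbf E_k\|\xi^k\|^2.$$
We have $\langle\nabla f(\tilde x^k),v\rangle\ge\frac34\|v\|^2-L^2\|\tilde x^k-x^k\|^2$ and $\gamma L\le\frac12$. Summing over $k$ yields
$$G^2\le\frac{2\Delta_0}\gamma+\frac{2\gamma^2L^2}{p^3}X^2+\frac{\gamma L}{p^2}X^2\le\frac{2\Delta_0}\gamma+\frac{2\gamma L}{p^2}X^2.\qquad\square$$

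Put $\alpha=1/\tau$ and define the moving average $z^0=x^0$, $z^{k+1}=(1-\alpha)z^k+\alpha x^k$. Then $x^{k+1}-z^{k+1}=-\gamma(T_\alpha g)^k$ and $T_\alpha g=T_\alpha\nabla f(x)+T_pT_\alpha\xi$. By (4),
$$\|x-z\|_K\le\gamma\big(\tau G+\sqrt\tau X/p\big).\tag{5}$$

**Lemma B.2.** Let $u_i^k$ be any square-integrable vectors chosen before the compression in round $k$, and let $h_i^k$ evolve as in Algorithm 1. Put $b_i^k=\|u_i^k-\nabla f_i(x^k)\|+L_i\|x^k-z^k\|$. Then $\|u_i-h_i\|_K\le4\|b_i\|_K$.

*Proof.* Let $v=\nabla f_i(z^{k+1})$, which is fixed before the compression. Since $\alpha^2\omega=\alpha(1-\alpha)$,
$$\begin{aligned}\mathbf E_{\mathcal Q}\|h_i^{k+1}-v\|^2&\le\|(1-\alpha)h_i^k+\alpha u_i^k-v\|^2+\alpha(1-\alpha)\|u_i^k-h_i^k\|^2\\&=(1-\alpha)\|h_i^k-v\|^2+\alpha\|u_i^k-v\|^2.\end{aligned}$$
Write $H^k=\|h_i^k-\nabla f_i(z^k)\|$. Smoothness gives $\|h_i^k-v\|\le H^k+\alpha b_i^k$ and $\|u_i^k-v\|\le b_i^k$. Young's inequality gives $(1-\alpha)(A+B)^2\le(1-\frac\alpha2)A^2+\frac2\alpha B^2$. Therefore
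$$\mathbf E(H^{k+1})^2\le(1-\tfrac\alpha2)\mathbf E(H^k)^2+3\alpha\,\mathbf E(b_i^k)^2.$$
Since $H^0=0$, summation gives $\|H\|_K\le\sqrt6\,\|b_i\|_K$. Finally, $\|u_i^k-h_i^k\|\le H^k+b_i^k$. $\square$

**Proof of Theorem 2.1.** By the definition of $u_i^k$,
$$\xi^k=\frac pn\sum_i\big(q_i^k-(u_i^k-h_i^k)\big).$$
So the forgetting rate is $p$. By independence and Lemma B.2, $X^2\le16p^2\omega n^{-2}\sum_i\|b_i\|_K^2$.

Next, $\|u_i^k-\nabla f_i(x^k)\|\le L_i\|x^k-x^{k-1}\|/p$ and $\|g\|_K\le G+X/\sqrt p$. Combining these bounds with (5), we get
$$X\le4\gamma L\sqrt{\frac\omega n}\Big[(1+p\tau)G+\Big(\frac1{\sqrt p}+\sqrt\tau\Big)X\Big].\tag{6}$$

We have $\omega/\sqrt n\le R_p$. Indeed, $\omega/\sqrt n$ is at most the second term of (2) if $p\omega\le1$, and at most the third term otherwise. Let $t=\gamma LR_p\le1/40$. Since $\tau\le2\omega$, the coefficient of $X$ on the right of (6) is at most $4(1+\sqrt2)t\le\frac12$. Hence
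$$X^2\le128\gamma^2L^2\frac\omega n(1+4p^2\omega^2)G^2.$$
The last term in Lemma B.1 is therefore at most
$$\Big[128\frac{\gamma^2L^2\omega}{np}+512\min\Big\{\frac{\gamma^2L^2p\omega^3}n,\frac{2\gamma^3L^3\omega^3}n\Big\}\Big]G^2\le\big[128t^2+512\max\{t^2,2t^3\}\big]G^2\le\frac{G^2}2.$$
Thus $G^2\le4\Delta_0/\gamma$. It remains to note that $\mathbf E\|\nabla f(\hat x^K)\|^2=G^2/K$. $\square$

## C. Missing Proofs for the Lower Bound

We prescribe a path along which the local gradients keep changing in ways the server has not yet seen. Condition (3) then forces the estimator to be noisy. We repeat every coordinate many times, so that the average of the copies follows the path while their spread contributes to the gradient norm. Finally, we make the path steep only where this spread is too small.

Until the last step we assume $\gamma_k\le1/4$. Notation introduced here is independent of Appendix B.

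### C.1 The Reference Path

Fix *slopes* $s_0,\dots,s_K\in(0,1]$ with
$$|\log(s_{k+1}/s_k)|\le\gamma_k/2,\tag{7}$$
and put $v_k=\gamma_{k-1}s_{k-1}$ and $t_k=v_1+\dots+v_k$. Fix also a partition of $\{1,\dots,K\}$ into $J$ intervals, called *cells*, of at most $\tau/2$ rounds each. Let $\kappa(k)$ be the cell containing $k$.

Let $\Sigma=\{\pm1\}^{n\times J}$, $D=|\Sigma|$ and $\mathcal Z=\mathbb R\times\mathbb R^\Sigma$. Define $\phi_i^k,\ y_*^k\in\mathbb R^\Sigma$ by
$$\phi_i^k(\sigma)=\frac1{\sqrt D}\sum_{j=1}^k\sigma_{i,\kappa(j)}v_j,\qquad y_*^0=0,\qquad y_*^{k+1}=y_*^k-\gamma_k(y_*^k+\bar\phi^k).$$
A bar denotes the average over workers. Note that $\|\phi_i^k-\phi_i^{k-1}\|=v_k$. The path and the prescribed gradients are
$$z^k=(t_k,\ y_*^k),\qquad P_i^k=(-s_k,\ y_*^k+\phi_i^k).$$
They satisfy $z^0=0$ and $z^{k+1}=z^k-\gamma_k\bar P^k$.

Let $\rho^k=y_*^k+\bar\phi^k$. Then $\rho^0=0$, and $\|\rho^k\|\le2s_k$ follows by induction from
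$$\|\rho^{k+1}\|\le(1-\gamma_k)2s_k+\gamma_ks_k\le2s_ke^{-\gamma_k/2}\le2s_{k+1}.$$
By (7), $|s_k-s_{k-1}|\le v_k$. Therefore
$$\|\bar P^k\|\le3,\qquad\|z^k-z^{k-1}\|\le3v_k,\qquad\|P_i^k-P_i^{k-1}\|\le4v_k.\tag{8}$$

We also define a random *deviation process* $\delta^k\in\mathcal Z$, starting from $\delta^0=0$. In round $k$, run the scalar rule on each coordinate of the inputs $P_i^k+\delta^k$, call the output $g^k$, and set
$$\delta^{k+1}=\delta^k-\gamma_k(g^k-\bar P^k).$$
All these variables take finitely many values. With $e^k=g^k-\bar P^k-\delta^k$, we have $\delta^{k+1}=(1-\gamma_k)\delta^k-\gamma_ke^k$. By (3), the vectors $\xi^k=e^k-\beta e^{k-1}$ are martingale differences. For fixed $k$, unrolling gives
$$\delta^k=-\sum_{j=1}^{k-1}c_j\xi^j,\qquad c_j=\sum_{u=j}^{k-1}\beta^{u-j}\lambda_u,\qquad\lambda_u=\gamma_u\prod_{l=u+1}^{k-1}(1-\gamma_l).$$
In particular,
$$\mathbf E\delta^k=0,\qquad Y_k:=\mathbf E\|\delta^k\|^2=\sum_{j=1}^{k-1}c_j^2\,\mathbf E\|\xi^j\|^2.\tag{9}$$

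### C.2 The Hard Functions

**Lemma C.1.** There is an absolute constant $L_0\ge8$ such that the following holds for every $\eta>0$. For some $N$, there are $L_0$-smooth functions $f_i$ on $\mathcal Z^N$ with $\Delta_0\le N(9t_K+2)$ on which, with probability at least $1-\eta$, the method satisfies
$$\|\nabla f(x^k)\|^2\ge\tfrac N2(s_k^2+Y_k)\quad\text{for all }k\le K.$$

*Proof.* **Step 1: interpolation.** Let $(P^k)$ be either $(\bar P^k)$ or one of the sequences $(P_i^k)$. Extend $z^k$ and $P^k$ to piecewise linear functions of $t\in[0,t_K]$ with nodes $t_k$. By (8), these are $3$-Lipschitz and $4$-Lipschitz, respectively. Set
$$F^k=\int_0^{t_k}\langle P(t),z'(t)\rangle\,dt.$$
Since $|t_k-t_j|\le\|z^k-z^j\|$, we have $\|P^k-P^j\|\le4\|z^k-z^j\|$ and
$$|F^k-F^j-\langle P^j,z^k-z^j\rangle|=\Big|\int_{t_j}^{t_k}\langle P(t)-P^j,z'(t)\rangle\,dt\Big|\le6\|z^k-z^j\|^2.$$
Lemma A.2 applies with $M=36$, because $\frac19+2-9\le-6$.

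Let $F$ be the interpolant for $(\bar P^k)$ and let $W_i$ be the one for $(P_i^k)$. By (8), $F(0)-\min F\le9t_K+1$. The functions $F_i=F+W_i-\frac1n\sum_jW_j$ are $108$-smooth, have average $F$, and satisfy $\nabla F_i(z^k)=P_i^k$.

**Step 2: fixing the Hessian near the path.** Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. For $\varrho>0$, put $\chi_k(z)=\chi(\|z-z^k\|^2/\varrho^2)$ and
$$\tilde F_i=F_i+\sum_{k=0}^K\chi_kB_i^k,\qquad B_i^k(z)=F_i(z^k)+\langle P_i^k,z-z^k\rangle+\tfrac12\|z-z^k\|^2-F_i(z).$$
The function $B_i^k$ is $109$-smooth and vanishes at $z^k$ together with its gradient. On the support of $\chi_k$ we therefore have, with absolute constants,
$$|B_i^k|=O(\varrho^2),\quad\|\nabla B_i^k\|=O(\varrho),\quad\|\nabla\chi_k\|=O(\varrho^{-1}),\quad\|\nabla^2\chi_k\|=O(\varrho^{-2}).$$
By the product rule, $\chi_kB_i^k$ is $O(1)$-smooth.

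The points $z^k$ are distinct. Choose $\varrho$ so small that the supports are disjoint and $|\tilde F_i-F_i|\le1$. Then $\tilde F_i$ is $L_0$-smooth for an absolute $L_0\ge8$, we have $\tilde F_i(0)=F_i(0)$, and
$$\nabla\tilde F_i(z)=P_i^k+z-z^k\quad\text{whenever }\|z-z^k\|\le\varrho.$$

**Step 3: replication.** For $x=(x_1,\dots,x_N)\in\mathcal Z^N$, let $\mu(x)=\frac1N\sum_\nu x_\nu$ and
$$f_i(x)=N\tilde F_i(\mu(x))+\tfrac12\sum_\nu\|x_\nu-\mu(x)\|^2.$$
The two terms depend on orthogonal components of $x$, so $f_i$ is $L_0$-smooth. Also $\Delta_0\le N(9t_K+2)$. If $\|\mu(x)-z^k\|\le\varrho$, then
$$\nabla_{x_\nu}f_i(x)=P_i^k+x_\nu-z^k.\tag{10}$$

Let $\delta_1,\dots,\delta_N$ be the deviation processes driven by the seeds of the $N$ blocks. They are independent copies of $\delta$, whose law does not depend on $N$. By (9) and the law of large numbers, for large $N$ the following hold for all $k\le K$ with probability at least $1-\eta$:
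$$\Big\|\frac1N\sum_\nu\delta_\nu^k\Big\|\le\varrho,\qquad\frac1N\sum_\nu\|\bar P^k+\delta_\nu^k\|^2\ge\frac{\|\bar P^k\|^2+Y_k}2.$$
On this event, (10) and induction on $k$ show that the method's iterates are exactly $x_\nu^k=z^k+\delta_\nu^k$. Hence $\nabla_{x_\nu}f(x^k)=\bar P^k+\delta_\nu^k$. Finally, $\|\bar P^k\|\ge s_k$. $\square$

### C.3 Unseen Data Force Variance

Define
$$\theta_k=v_k+p\sum_{j<k,\ \kappa(j)=\kappa(k)}v_j.$$

**Lemma C.2.** The deviation process satisfies $\mathbf E\|\xi^k\|^2\ge\dfrac{\tau\theta_k^2}{4n}$ for $1\le k<K$.

*Proof.* Draw $\sigma$ uniformly from $\Sigma$, independently of the seeds, and consider only the coordinate $\sigma$. In this proof $\xi^k$ and $g^k$ denote their values in that coordinate. It suffices to show that $\mathbf E(\xi^k)^2\ge\tau\theta_k^2/(4nD)$.

The inputs are $a_i^j=y^j+\phi_i^j(\sigma)$, where
$$y^j=y_*^j(\sigma)+\delta^j(\sigma)=-\sum_{u<j}\gamma_ug^u.$$
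So $y^j$ is determined by the earlier outputs. Moreover,
$$\xi^k=(g^k-\beta g^{k-1})-(y^k-\beta y^{k-1})-\frac1n\sum_i\big(\phi_i^k(\sigma)-\beta\phi_i^{k-1}(\sigma)\big).\tag{11}$$
Write $\sigma_i=\sigma_{i,\kappa(k)}$. The coefficient of $\sigma_i$ in $\phi_i^k-\beta\phi_i^{k-1}$ is $\theta_k/\sqrt D$.

Let $A_i$ be the event that worker $i$ is not read in any round $j<k$ of the cell $\kappa(k)$. Split it into
$$A_i^+=A_i\cap\{i\in S_k\},\qquad A_i^-=A_i\cap\{i\notin S_k\}.$$
Flip $\sigma_i$ while keeping the seeds and the other signs fixed. By induction on the rounds, the server sees no difference until it reads worker $i$ in this cell or later. Thus on $A_i$ the flip preserves $S_1,\dots,S_k$ and $g^0,\dots,g^{k-1}$. On $A_i^-$ it also preserves $g^k$.

Let $U=\sum_i\sigma_i\mathbf 1_{A_i^+}$. For $j\ne i$, the event $A_i^+\cap A_j^+$ is invariant under the flip of $\sigma_i$. So the cross terms in $\mathbf EU^2$ vanish, and
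$$\mathbf EU^2=\sum_i\mathbf P(A_i^+)\le n/\tau.$$

The variable $\sigma_i\mathbf 1_{A_i}$ depends only on $\sigma$ and the seeds before round $k$. Hence (3) gives $\mathbf E[\xi^k\sigma_i\mathbf 1_{A_i}]=0$. On $A_i^-$, the only part of (11) affected by the flip is $-\theta_k\sigma_i/(n\sqrt D)$. Therefore
$$\mathbf E[\xi^k\sigma_i\mathbf 1_{A_i^+}]=-\mathbf E[\xi^k\sigma_i\mathbf 1_{A_i^-}]=\frac{\theta_k}{n\sqrt D}\mathbf P(A_i^-).$$
A cell has at most $\tau/2$ rounds, so (3) implies $\sum_i\mathbf P(A_i^-)\ge n/2$. Thus $\mathbf E[\xi^kU]\ge\theta_k/(2\sqrt D)$. The Cauchy–Schwarz inequality completes the proof. $\square$

By (9), Lemma C.2 and Cauchy–Schwarz, every nonempty $I\subseteq\{1,\dots,k-1\}$ satisfies
$$Y_k\ge\frac\tau{4n|I|}\Big(\sum_{j\in I}c_j\theta_j\Big)^2.\tag{12}$$

### C.4 Proof of Theorem 3.1

**Parameters.** We distinguish two cases.

- *Case 1: $p\omega\ge1$.* Let $R^\star=\min\{\omega/n^{1/3},\sqrt{p\omega^3/n}\}$ and $\ell=\lfloor\tau/2\rfloor\ge\omega/4$. The cells are consecutive blocks of $\ell$ rounds, the last possibly shorter.
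- *Case 2: $p\omega<1$.* Let $R^\star=\sqrt{\omega/(np)}$ and $\ell=\lceil1/p\rceil$. The cells are single rounds.

In both cases $R_p\le1+2R^\star$ and $R^\star/4\le\ell\le K$. Put
$$q=\max\{1,\min\{\ell,\lfloor R^\star\rfloor\}\},\qquad H=\ell/q.$$
Then $q\le\ell$ and $q\ge R^\star/4$, so $R_p\le9q$.

**Slopes.** Let $\Gamma_k=\sum_{j<k}\gamma_j$. With $j$ ranging over $\{0,\dots,K-1\}$, define
$$\mathcal S=\bigcup_{\ell\mid j}[\Gamma_j,\Gamma_j+H+2]\ \cup\ \bigcup_{q\mid j}[\Gamma_j,\Gamma_j+1],\qquad s_k=e^{-\operatorname{dist}(\Gamma_k,\mathcal S)/2}.$$
These slopes satisfy (7). For a single interval of length $a$, the integral of $e^{-\operatorname{dist}/2}$ over $\mathbb R$ equals $a+4$. The two unions contain at most $2K/\ell$ and $2K/q$ intervals. Since $\gamma_k\le1/4$,
$$t_K\le e^{1/8}\int_{\mathbb R}e^{-\operatorname{dist}(u,\mathcal S)/2}du\le e^{1/8}\Big(\frac{2K}\ell(H+6)+\frac{10K}q\Big)\le\frac{28K}q.\tag{13}$$

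**The gradient stays large.** We claim that
$$s_k^2+Y_k\ge2^{-11}\quad\text{for all }k\le K.\tag{14}$$
If $\Gamma_k\in\mathcal S$, then $s_k=1$. This always happens when $k=0$ or $q=1$. So assume $\Gamma_k\notin\mathcal S$, which implies $k\ge1$ and $2\le q\le R^\star$.

Let $k_0$ be the largest multiple of $\ell$ strictly below $k$. Let $k_1$ be the largest index with $\Gamma_k-\Gamma_{k_1}\ge1$. The second union in $\mathcal S$ shows that $k_1$ exists and that $k-q\le k_1<k$. The first union shows that $\Gamma_k-\Gamma_{k_0}>H+2$.

Since $\Gamma_k-\Gamma_{k_1}\le5/4$, we get $\Gamma_{k_1}-\Gamma_{k_0}>H$. Every $j\ge k_0$ with $\Gamma_j\le\Gamma_{k_0}+H$ has $s_j=1$. Consequently,
$$t_{k_1}-t_{k_0}\ge H,\qquad\sum_{u=k_1}^{k-1}\lambda_u=1-\prod_{u=k_1}^{k-1}(1-\gamma_u)\ge1-\frac1e\ge\frac12.\tag{15}$$

*Case 1.* Put $\psi_j=t_j-t_{k_0}$, so that $\theta_j=\psi_j-\beta\psi_{j-1}$ for $k_0<j<k$. Let $j_0=\max\{k_0,k_1-\lceil1/p\rceil\}$ and $I=\{j_0+1,\dots,k-1\}$. Then $|I|\le q+1/p$.

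For $k_1\le u<k$, either $\psi_{j_0}=0$ or $\beta^{u-j_0}\le1/e$. Hence
$$\sum_{j=j_0+1}^u\beta^{u-j}\theta_j=\psi_u-\beta^{u-j_0}\psi_{j_0}\ge\frac{\psi_u}2\ge\frac H2.$$
Multiply by $\lambda_u$ and sum over these $u$. All omitted terms are nonnegative, so (15) gives $\sum_{j\in I}c_j\theta_j\ge H/4$. By (12) and $q\le R^\star$,
$$Y_k\ge\frac{\tau\ell^2}{64nq^2(q+1/p)}\ge\frac{\omega^3}{1024\,(nq^3+nq^2/p)}\ge2^{-11}.$$

*Case 2.* Here $\theta_j=v_j$. Let $I=\{k_0+1,\dots,k_1\}$, so that $|I|\le\ell$. For $j\in I$ we have $k-1-j\le\ell-2\le1/p-1$. Thus $\beta^{k-1-j}\ge1/e$, and (15) gives $c_j\ge1/6$ and $\sum_{j\in I}c_j\theta_j\ge H/6$. By (12) and $q\le R^\star$,
$$Y_k\ge\frac{\tau\ell}{144nq^2}\ge\frac{\omega}{144\,npq^2}\ge\frac1{144}.$$
This proves (14).

**Conclusion.** Suppose first that $L=L_0$, so that $\gamma_k\le2/L_0\le1/4$. Lemma C.1 and (13) give
$$\Delta_0\le\frac{254NK}q\le\frac{2286NK}{R_p}.$$
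Also $\Delta_0>0$, because $\nabla f(0)\ne0$. By Lemma C.1 and (14), with probability at least $1-\eta$,
$$\min_{k\le K}\|\nabla f(x^k)\|^2\ge2^{-12}N\ge c\,R_p\frac{L_0\Delta_0}K,\qquad c=\frac1{2^{12}\cdot2286\,L_0}.$$

For general $L$, let $a=L/L_0$. Construct $f_i$ for the stepsizes $a\gamma_k$, and use the functions $x\mapsto f_i(ax)/a$. They are $L$-smooth, the rule receives the same inputs, and the product of the smoothness constant and the initial gap is unchanged. $\square$

## D. Missing Proofs for VR-DIANA

**Proof of Theorem 4.1.** We use the notation of Appendix B. The estimator is unbiased, so $p=1$ and $\xi=e$. The sampling errors and compression errors are orthogonal, and they are independent across workers. By Lemma B.2,
$$X^2\le\frac1{n^2}\sum_i\Big(\omega\|u_i-h_i\|_K^2+\|u_i-\nabla f_i(x)\|_K^2\Big)\le\frac{16\tau}{n^2}\sum_i\|b_i\|_K^2.$$
Smoothness of the $f_{ij}$ gives $\|b_i\|_K\le L(\|x-w\|_K+\|x-z\|_K)$.

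Let $c_k\sim\mathrm{Be}(1/m)$ be the coin in round $k$. Then
$$x^{k+1}-w^{k+1}=(1-c_k)(x^k-w^k)-\gamma\nabla f(x^k)-\gamma e^k.$$
Conditionally on the past, $e^k$ is centered and independent of $c_k$. Young's inequality gives
$$\mathbf E_k\|x^{k+1}-w^{k+1}\|^2\le\Big(1-\frac1{2m}\Big)\|x^k-w^k\|^2+3m\gamma^2\|\nabla f(x^k)\|^2+\gamma^2\mathbf E_k\|e^k\|^2.$$
Summing, we obtain $\|x-w\|_K\le\gamma(3mG+\sqrt{2m}\,X)$. With $T=m+\tau$, this and (5) yield
$$X\le12\gamma L\sqrt{\tau/n}\,\big(TG+\sqrt T\,X\big).$$

Since $\tau T/n\le T^2$, we have $\sqrt{\tau T/n}\le(\tau T^2/n)^{1/3}\le R$. So the coefficient of $X$ on the right is at most $12/40$, and $X\le24\gamma LT\sqrt{\tau/n}\,G$. Lemma B.1 now gives
$$G^2\le\frac{2\Delta_0}\gamma+1152(\gamma LR)^3G^2\le\frac{2\Delta_0}\gamma+\frac{G^2}2.$$
Hence $\mathbf E\|\nabla f(\hat x^K)\|^2=G^2/K\le4\Delta_0/(\gamma K)$. $\square$
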